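\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Law}{\mathcal{L}}

\title{Stochastic Online Optimization at the Kalman Rate\\ Requires Nearly Quadratic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear regression on an i.i.d.\ stream when the memory of the algorithm is limited. The Kalman Filter stores a $d\times d$ matrix and reaches the optimal rate after $O(d)$ Gaussian observations, however ill-conditioned the design. We prove that this much memory is essentially necessary. For any fixed $\alpha\in(0,1)$ and $d\ln d\le M\le d^{2-\alpha}$, every algorithm that keeps $M$ bits between observations needs $\Omega(d^2/\sqrt M)$ observations to estimate the parameter to constant accuracy. The bound holds without noise, for an isotropic Gaussian prior and a Gaussian design whose condition number is polynomial in $d$. It puts no restriction on computation. In this range of parameters it establishes the trade-off between memory and sample size conjectured by Sharan, Sidford and Valiant. The proof shows that, on suitable designs, an algorithm with small memory can do no more than compute a few matrix-vector products.
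\end{abstract}

\section{Introduction}
Least squares regression is the basic example of stochastic convex optimization. One observes i.i.d.\ pairs $(X_t,y_t)\in\R^d\times\R$ and looks for a parameter $\theta$ with small risk $L(\theta)=\frac12\E[(y-\theta^TX)^2]$. An online algorithm summarizes the past observations in a state. This article asks how large the state has to be.

Two families of algorithms are in use. The Stochastic Gradient Descent of \citet{robbins} and its variants store $O(d)$ numbers. With averaging they are asymptotically efficient \citep{polyak}, but their transient phase depends on the condition number $\kappa$ of $\E[XX^T]$. For a Gaussian design the known guarantees on the parameter need about $d\kappa$ observations, or $d\sqrt\kappa$ with acceleration \citep{jain}. Second-order recursions, such as the Online Newton Step \citep{hazan} and the Kalman Filter, store a $d\times d$ matrix. \citet{vilmarest} analysed the static Kalman Filter as a parameter-free optimizer. They credit its learned preconditioner with replacing a condition number by $d$ in the leading term of the risk.

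\citet{koren} asked whether fast rates can be obtained more cheaply. Later work reduced the cost of the projections but kept the matrix \citep{mhammedi,wang}, and sketches of the matrix need assumptions on its spectrum \citep{luo}. \citet{sharan} conjectured that the matrix cannot be avoided. Their conjecture is that, for some Gaussian designs with $\kappa$ polynomial in $d$, reaching a constant error requires either quadratic memory or $d\cdot\mathrm{poly}(\kappa)$ observations.

The known lower bounds stop short of this statement. The theorem of \citet{raz} concerns linear equations over a finite field. Over the reals, \citet{sharan} proved that an algorithm with $d^2/4$ bits needs $\Omega(d\ln\ln\varepsilon^{-1})$ observations to reach accuracy $\varepsilon$, and a recent preprint improves this to $\Omega(d\ln\varepsilon^{-1})$ \citep{openai}. Both results use an isotropic design, so the gap is at most logarithmic at polynomial accuracy. \citet{dagan} obtained quadratic bounds for one pass over $O(d)$ examples, which leaves open what a longer stream allows. Polynomial trade-offs are known for non-smooth convex optimization and feasibility problems accessed through an oracle \citep{marsden,bzj,chen,blanchard}. Those proofs follow the points at which the oracle is queried. A statistical algorithm names no such points, since it applies arbitrary functions to raw observations.

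\subsection{Contributions}
Our main result is that an algorithm with $M\le d^{2-\alpha}$ bits needs $\Omega(d^2/\sqrt M)$ observations (Theorem~\ref{th:main}), where the Kalman Filter needs $4d$. For instance, every method with the memory of a first-order method needs $d^{3/2-o(1)}$ observations. To our knowledge this is the first polynomial separation of this kind for regression on i.i.d.\ data. The model is defined in Section~\ref{sec:def}, and Section~\ref{sec:main} states the result and reduces it to a simulation theorem.

In Section~\ref{sec:proj} we present the main tool. Suppose that a limited amount of arbitrary information is known about a Gaussian matrix. We show that a random projection of this matrix is smooth, except along a few row directions. In Section~\ref{sec:sim} we apply this result twice, once to the design and once to the observations. This turns any algorithm with small memory into a procedure that only computes matrix-vector products.

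The simulation is in the spirit of the lifting theorems of communication complexity \citep{glmwz,gpw} and of presampling in cryptography \citep{unruh}. Those results concern discrete variables, and we do not use them. We borrow a second moment argument from the theory of projections \citep{kaufman}, and our lower bound for matrix-vector products adapts the argument of \citet{braverman}.

\section{Definitions and assumptions}\label{sec:def}
We work in the well-specified Gaussian linear model.
\begin{assumption}\label{ass:iid}
The pairs $(X_t,y_t)$ are i.i.d.\ with $X_t\sim\cN(0,\Sigma)$ and $y_t=\theta^{*T}X_t+\sigma\xi_t$, where $\sigma\ge0$ and $\xi_t\sim\cN(0,1)$ is independent of $X_t$.
\end{assumption}
The excess risk is then $L(\theta)-L(\theta^*)=\frac12\|\Sigma^{1/2}(\theta-\theta^*)\|^2$. Our only assumption on the algorithm bounds what it carries from one observation to the next.
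\begin{assumption}\label{ass:memory}
The algorithm has a state $S_t\in\{0,1\}^M$, with $S_0$ fixed and $S_t=f_t(S_{t-1},X_t,y_t,\omega)$. After $n$ observations it returns $\hat\theta=f(S_n,\omega)$. The maps $f_t$ and $f$ are measurable, and $\omega$ is a random tape independent of $\Sigma$, $\theta^*$ and the data.
\end{assumption}
The observations are read with infinite precision. The tape and the working space of an update are free.

Our benchmark is Algorithm~\ref{alg:kf}, the static Kalman Filter in information form with rounded inputs.

\begin{algorithm}[h]
\caption{Static Kalman Filter with precision parameter $b\in\mathbb N^*$}\label{alg:kf}
\begin{enumerate}
\item {\it Initialization}: $P_1^{-1}=d^{-20b}I$ and $u_1=0$.
\item {\it Iteration}: for $t=1,\ldots,n$,
\begin{enumerate}
\item Clip the entries of $(X_t,y_t)$ to $[-d,d]$ and round them to multiples of $d^{-20b}$.
\item Set $P_{t+1}^{-1}=P_t^{-1}+X_tX_t^T$ and $u_{t+1}=u_t+y_tX_t$.
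\end{enumerate}
\item {\it Output}: $\hat\theta=P_{n+1}u_{n+1}$.
\end{enumerate}
\end{algorithm}

The following guarantee is standard. The conditioning only affects the word length.
\begin{proposition}\label{prop:kf}
Let Assumption~\ref{ass:iid} hold with $d^{-b}I\preccurlyeq\Sigma\preccurlyeq I$, $\|\theta^*\|\le2$ and $\sigma\le1$, and let $4d\le n\le d^2$. Algorithm~\ref{alg:kf} stores $O(bd^2\ln d)$ bits, and with probability $1-o(1)$ as $d\to\infty$,
\[
L(\hat\theta)-L(\theta^*)\le 32\,\sigma^2d/n+d^{-20b}\,.
\]
\end{proposition}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_V$ for the orthogonal projection on a subspace $V$. The law of a random variable is $\Law(\cdot)$, and $\|\mu\|_1$ is the total mass of $|\mu|$. Distances between laws are measured in this norm. A \emph{Gaussian matrix} has i.i.d.\ $\cN(0,1)$ entries, and $\gamma$ denotes its law. A \emph{uniform frame} is a uniformly distributed matrix with orthonormal columns. All spaces are standard Borel, so that densities and conditional laws can be chosen measurably in their parameters.

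\section{The cost of a small memory}\label{sec:main}
\subsection{Main results}
\begin{theorem}\label{th:main}
Let $\alpha\in(0,1)$. There exist $c>0$ and integers $C,d_0$, depending only on $\alpha$, such that the following holds for $d\ge d_0$ and $d\ln d\le M\le d^{2-\alpha}$. There is a distribution $\mathcal D$ on covariance matrices satisfying $d^{-C}I\preccurlyeq\Sigma\preccurlyeq I$ such that, if $\Sigma\sim\mathcal D$ and $\theta^*\sim\cN(0,I/d)$ are independent, if Assumptions~\ref{ass:iid} and~\ref{ass:memory} are satisfied, and if
\[
n\le c\,\frac{d^2}{\sqrt M}\,,
\]
then $\|\hat\theta-\theta^*\|>1/2$ with probability at least $9/10$.
\end{theorem}

The algorithm may know $\mathcal D$, the prior and $\sigma$, and $\sigma=0$ is allowed. With $\kappa=d^C$ the bound is at least $c\,d\,\kappa^{\alpha/(2C)}$, which has the form conjectured by \citet{sharan}. As $\alpha$ is arbitrary, succeeding with $d^{1+o(1)}$ observations on all polynomially conditioned designs requires $d^{2-o(1)}$ bits. Proposition~\ref{prop:kf} shows that this exponent is sharp.

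In terms of the risk, the separation reads as follows.
\begin{corollary}\label{coro:risk}
In the setting of Theorem~\ref{th:main}, take $\sigma=d^{-C}$, $d$ large and $4d\le n\le cd^2/\sqrt M$. Each of the following holds with probability at least $9/10$:
\begin{align*}
L(\hat\theta)-L(\theta^*)&\le 33\,\sigma^2d/n &&\text{for Algorithm~\ref{alg:kf} with } b=C,\\
L(\hat\theta)-L(\theta^*)&\ge \sigma^2d^{C}/8 &&\text{for any algorithm with $M$ bits.}
\end{align*}
\end{corollary}

Conditioning each $X_t$ on $\|X_t\|\le2\sqrt d$ changes the law of the sample by an exponentially small amount. The separation therefore persists for the bounded designs considered by \citet{vilmarest}.

Theorem~\ref{th:main} follows from the two results below. We prove it in Appendix~\ref{app:main}.

\subsection{Masked designs}\label{sec:masked}
Set $k=\lfloor\sqrt M\rfloor$ and $K=\lfloor d/2\rfloor$. Given $A\in\R^{k\times k}$ and $\eta>0$, we draw a Gaussian matrix $H\in\R^{k\times K}$ once, and we call \emph{masked stream} the sequence
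\begin{equation}\label{eq:masked}
(z_t,\ Hz_t+\eta Aw_t)\in\R^{K+k},\qquad z_t\sim\cN(0,I_K),\quad w_t\sim\cN(0,I_k)\quad\text{independent.}
\end{equation}
When $\eta$ is small, the mask $Hz_t$ hides $A$, and there are two natural ways to remove it. An algorithm may learn $u^TH$ accurately for some vector $u$, and then observe $u^TAw_t$. It may also combine observations so that the first block cancels, and then observe $Aw$ for some $w$. Each operation occupies about $d$ numbers and takes about $d$ observations. The next theorem states that no strategy does better.

\begin{theorem}\label{th:sim}
Let $\alpha\in(0,1)$. There exist $c_1,C_1>0$ such that the following holds for $d$ large, $d\ln d\le M\le d^{2-\alpha}$, $\eta=d^{-C_1}$ and $d\le n\le c_1d^2/\sqrt M$. Consider a deterministic algorithm that reads the masked stream with $M$ bits of memory. There is a randomized procedure that accesses $A$ only through at most $C_1nM/d^2$ adaptive products $Ax$ or $u^TA$, and whose output has a law within $1/d$ of $\Law(S_n)$ for every $A$ with $\|A\|_F\le d$.
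\end{theorem}
Here $\Law(S_n)$ is the law of the final state for fixed $A$, averaged over $H$ and the stream.

\subsection{From estimation to singularity testing}
Let $\cG_k^0$ be the law of a $k\times k$ Gaussian matrix $G$. Let $\cG_k^1$ be the law of the singular matrix $\Pi_{v^\perp}G$, where $v$ is an independent uniform unit vector. These two laws are hard to tell apart with products.

\begin{proposition}\label{prop:test}
Let $k\ge12$ and $q\le k/2$. For any randomized test that uses $q$ adaptive products $Ax$ or $u^TA$, the acceptance probabilities under $A\sim\cG_k^0$ and $A\sim\cG_k^1$ differ by at most $\sqrt{q/(2k)}$.
\end{proposition}

A regression algorithm, however, does tell them apart. If $A$ is singular, the last coordinate of \eqref{eq:masked} is an exact linear function of the others. Otherwise it carries a small independent noise. We add a multiple of this coordinate to the label, and we append features of much smaller variance. Their coeff\/icients can be recovered only if the noise is absent.

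\section{Random projections of a dominated matrix}\label{sec:proj}
\subsection{The projection theorem}
We say that a pair $(G,T)$, where $G$ is a random matrix, is \emph{$\lambda$-dominated} if
\[
\Law(G,T)\le\gamma\otimes\nu\quad\text{for some measure $\nu$ with }\|\nu\|_1\le e^\lambda\,.
\]
The basic example is a Gaussian matrix together with any variable taking at most $e^\lambda$ values. Such a variable may describe a few rows of $G$ very precisely. It may also be a hash of all the entries, in which case the conditional law of $G$ is rough in every direction. After a random projection only the first kind of information remains visible at small scales.

\begin{theorem}\label{th:proj}
Let $a\in(0,1)$. There exists $C_a$ such that the following holds if $K\ge C_a$, $k\le K^{1-a}$, $m\le K/C_a$ and $K\ln K\le\lambda\le kK$. There is a family $\cV$ of subspaces of $\R^k$ with
\[
\max_{V\in\cV}\dim V\le4\lambda/K\,,\qquad\ln|\cV|\le C_a\lambda k/K\,,
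\]
and with the following property. Let $(G,T)$ be $\lambda$-dominated, $G\in\R^{k\times K}$, and let $U\in\R^{K\times m}$ be an independent uniform frame. One can draw $V\in\cV$, given $(T,U,GU)$, so that for every $\Delta\in\R^{k\times m}$,
\[
\big\|\Law(T,U,V,\,GU+\Pi_{V^\perp}\Delta)-\Law(T,U,V,\,GU)\big\|_1\le K^{C_a}\|\Delta\|_F+e^{-K}\,.
\]
\end{theorem}

\subsection{One projection at a time}
For a measure $\mu$ on $\R^{k\times K}$ and $Z\in\R^{K\times m}$, let $\mu_Z$ be the image of $\mu$ under $G\mapsto GZ$. We write $\tau_\Delta$ for the translation by $\Delta$, and $\gamma_{V,s}=\cN(0,s^2\Pi_{V^\perp})$. Tensor products are taken over the columns.

\begin{lemma}\label{lemma:layer}
There is an absolute constant $C_0$ such that the following holds if $K\ge C_0k$, $m\le K/2$, $0\le r<k$ and $\delta=K^{-400}$. There are at most $K^{C_0kr}$ subspaces $V\subset\R^k$ of dimension at most $r$, and measures $\nu_V$ with $\sum_V\|\nu_V\|_1\le K^{m+C_0kr}$, such that for any measure $0\le\mu\le\gamma$ on $\R^{k\times K}$ and a Gaussian matrix $Z\in\R^{K\times m}$:
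\begin{enumerate}
\item $\mu_Z\le\sum_V\gamma_{V,\delta}^{\otimes m}*\nu_V*\mu_Z+e_Z$, where $e_Z$ is a measure with $\E\|e_Z\|_1\le K^{-4(r+1)K}$.
\item $\|\tau_\Delta\mu_Z-\mu_Z\|_1\le K^{402}\|\Delta\|_F\|\mu\|_1+e'_Z$ for all $\Delta$, where $\E[e'_Z]\le K^{-4K}$.
\end{enumerate}
\end{lemma}

The proof examines the columns one by one in the Fourier domain. A column either has low frequency outside the current subspace $V$, or it adds a direction to $V$. Each added direction reduces the mass by a factor $K^{-\Omega(K)}$, and describing it takes only $O(k\ln K)$ bits.

The lemma does not give smoothness directly. It dominates $\mu_Z$ by a mixture of small Gaussians of large total weight. However, the logarithm of the weight has dropped from $\lambda$ to $O(\lambda k/K+K\ln K)$. We can therefore apply the lemma again inside each small Gaussian, with a fresh projection. After $O(1/a)$ projections the weight is small enough for the second point to apply, and Theorem~\ref{th:proj} follows.

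\section{From observations to matrix-vector products}\label{sec:sim}
We return to the parameters of Theorem~\ref{th:sim}, and we cut the stream into blocks of about $d/4$ observations.

\subsection{One block}
After a rotation of the block, only $k$ observations depend on $A$. They are handled by the following result.

\begin{proposition}\label{prop:block}
There exists $C_2$, depending only on $\alpha$, such that the following holds for $d$ large and $d/5\le K'\le d$. There are families $\cV,\cV'$ of subspaces of $\R^k$ of dimension at most $C_2M/d$, with $\ln(|\cV||\cV'|)\le C_2Mk/d$, and with the following property.

Let $(H,T)$ be $2M$-dominated, $H\in\R^{k\times K'}$, let $Z\in\R^{K'\times k}$ be an independent Gaussian matrix, and let $f$ take at most $2^M+1$ values. There is a randomized procedure which, for an unknown $E\in\R^{k\times k}$, picks $V\in\cV$ and reads $\Pi_VE$, then picks $V'\in\cV'$ and reads $E\Pi_{V'}$. Whenever $\|E\|_F\le d^{-C_2}$, the law of its output is within $d^{-4}$ of
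\[
\Law\big(H,\ T,\ f(T,Z,HZ+E)\big)\,.
\]
\end{proposition}

Theorem~\ref{th:proj} applied to $H$ lets us absorb $\Pi_{V^\perp}E$ in a small change of the mask. This is not enough, because the modified mask depends on $E$ and is used again in the next block. We therefore apply the theorem a second time, to $Z$, about which the new state holds only $M$ bits. It shows that the modified mask depends on $E$ essentially through $E\Pi_{V'}$.

\subsection{The whole stream}
To iterate Proposition~\ref{prop:block}, we need the mask to remain dominated given the past products. The past states are forgotten, so only the current state and the selected subspaces carry information on $H$. The subspaces contribute $O(Mk/d)$ bits per block, which allows $\Omega(d/k)$ blocks. Proposition~\ref{prop:test} allows $\Omega(kd/M)$ blocks. The choice $k\approx\sqrt M$ balances the two constraints and yields $\Omega(d^2/\sqrt M)$ observations.

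\section{Conclusion}
We have shown that the matrix carried by the Kalman recursion cannot be compressed by a polynomial factor without a polynomial loss in the number of observations. This holds for i.i.d.\ Gaussian data, a well-specified model and unlimited computation. It concerns the transient phase, as it must, since averaged SGD is asymptotically efficient.

Some questions remain open. Our exponent $C$ is large and grows as $\alpha\to0$. Hence we do not cover small condition numbers, nor a memory such as $d^2/\ln d$, both of which belong to the strongest form of the conjecture of \citet{sharan}. We also do not know whether $d^2/\sqrt M$ is the right trade-off. It would be interesting to obtain a lower bound that keeps growing polynomially with the condition number.

\appendix
\section*{Organization of the Appendix}
The proofs appear in the order of the article.
\begin{itemize}
\item Appendix~\ref{app:main} proves Propositions~\ref{prop:kf} and~\ref{prop:test}, then derives Theorem~\ref{th:main} and Corollary~\ref{coro:risk} from Theorem~\ref{th:sim}.
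\item Appendix~\ref{app:proj} proves Lemma~\ref{lemma:layer} and Theorem~\ref{th:proj}.
\item Appendix~\ref{app:sim} proves Proposition~\ref{prop:block} and Theorem~\ref{th:sim}.
\end{itemize}

\section{Proofs of Sections~\ref{sec:def} and~\ref{sec:main}}\label{app:main}
\subsection{Proof of Proposition~\ref{prop:kf}}
The stored numbers are multiples of $d^{-40b}$ bounded by $2d^4$, which gives the memory bound. Let $\mathbf X$ be the $n\times d$ design matrix and $\mathbf y$ the vector of labels. The smallest singular value of an $n\times d$ Gaussian matrix exceeds $\sqrt n-\sqrt d-t$ with probability at least $1-e^{-t^2/2}$ \citep{davidson}. Hence the following hold with probability $1-o(1)$:
\begin{itemize}
\item the singular values of $\mathbf X\Sigma^{-1/2}$ are at least $\sqrt n/4$,
\item no entry is clipped,
\item the projection of the noise on the range of $\mathbf X$ has squared norm at most $2d\sigma^2$.
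\end{itemize}
The least squares estimator $\bar\theta$ then satisfies $\|\Sigma^{1/2}(\bar\theta-\theta^*)\|^2\le32\sigma^2d/n$. Moreover $\|\bar\theta\|=O(d^b)$ and $\mathbf X^T\mathbf X\succcurlyeq d^{-b}I$. The stored matrix and vector differ from $\mathbf X^T\mathbf X$ and $\mathbf X^T\mathbf y$ by $O(d^{4-20b})$, so that $\|\hat\theta-\bar\theta\|=O(d^{4-18b})$. We conclude with $L(\hat\theta)-L(\theta^*)\le\|\Sigma^{1/2}(\bar\theta-\theta^*)\|^2+\|\hat\theta-\bar\theta\|^2$. \qed

\subsection{Proof of Proposition~\ref{prop:test}}
Both laws $\cG_j^i$ are invariant under left and right orthogonal transformations. By the singular value decomposition they are also invariant under transposition.

Let $B\sim\cG_j^i$, let $x$ be a fixed unit vector and set $u=Bx/\|Bx\|$. The following four objects are independent:
\begin{equation}\label{eq:bidiag}
u\text{ uniform},\qquad\|Bx\|^2\sim\chi^2_{j-i}\,,\qquad\Pi_{x^\perp}B^Tu\sim\cN(0,\Pi_{x^\perp})\,,\qquad\Pi_{u^\perp}B\Pi_{x^\perp}\sim\cG^i_{j-1}\,,
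\end{equation}
where the last one is seen as a map from $x^\perp$ to $u^\perp$. For $i=0$ this is the rotation invariance of the Gaussian law. For $i=1$, write $B=\Pi_{v^\perp}G$ and use the same invariance conditionally on $v$. Then note that, given the first three objects, $v$ is uniform on the unit sphere of $u^\perp$.

We reveal more than the test asks for, so that at any time it knows all of $A$ except one $j\times j$ block $B$ of conditional law $\cG_j^i$. Initially $j=k$. To answer a right product, let $x$ be the normalized projection of the query on the domain of $B$, or any unit vector of this domain if the projection is zero. We reveal the first three objects in \eqref{eq:bidiag}, and the fourth one is the new unknown block. Left products are handled by transposition.

The two hypotheses thus differ only through $q$ independent variables $\chi^2_{j-i}$ with $k/2\le j\le k$. With $s=(j-1)/2$, the Kullback--Leibler divergence of $\chi^2_{j-1}$ from $\chi^2_j$ is
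\[
\ln\Gamma(s+\tfrac12)-\ln\Gamma(s)-\tfrac12(\ln\Gamma)'(s)\le\tfrac18(\ln\Gamma)''(s)\le\frac1{8(s-1)}\le\frac1k\,.
\]
Pinsker's inequality yields the result. \qed

\subsection{Proof of Theorem~\ref{th:main}}
Take $\eta$ from Theorem~\ref{th:sim} and set $\epsilon=\eta d^{-5}$. Adding idle steps, we may assume $n\ge d$. Write an observation \eqref{eq:masked} as $(x_t,\tilde y_t)$, where $\tilde y_t$ is its last coordinate. Let $d'=d-(K+k-1)$, so that $d'\ge0.49d$ for $d$ large.

\paragraph{The test.} We draw $\theta_0=(\theta',\theta'')\sim\cN(0,I/d)$, with $\theta''\in\R^{d'}$, and independent $g_t\sim\cN(0,I_{d'})$ and $\xi_t\sim\cN(0,1)$. We run the regression algorithm on
\[
X_t=\frac1d\,(x_t,\ \epsilon^2g_t)\,,\qquad y_t=\theta_0^TX_t+\frac\epsilon d\,\tilde y_t+\sigma\xi_t\,.
\]
We accept if $\|\hat\theta''-\theta''\|\le1/2$, where $\hat\theta''$ is made of the last $d'$ coordinates of $\hat\theta$. Let $p_i$ be the acceptance probability when $A\sim\cG_k^i$.

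Once $\theta_0$, $(g_t,\xi_t)_t$ and $\omega$ are fixed, the test is a deterministic algorithm that reads the masked stream with $M$ bits. Under both hypotheses $\|A\|_F\le d$ with probability $1-o(1)$. Choose $c\le c_1$ small enough that $C_1nM/d^2\le C_1c\sqrt M\le k/200$. Theorem~\ref{th:sim} and Proposition~\ref{prop:test} give
\begin{equation}\label{eq:p1p0}
p_1\le p_0+\tfrac1{20}+o(1)\,.
\end{equation}

\paragraph{The non-singular case.} Given $(H,A)$, the variable $\tilde y_t$ is a linear function of $x_t$ plus an independent Gaussian noise. Its standard deviation $\tilde\sigma$ is $\eta$ times the distance from the last row of $A$ to the span of the others. Under $\cG_k^0$ this distance is distributed as $|\cN(0,1)|$, so $\tilde\sigma\ge\eta/d$ with probability $1-o(1)$. On this event, replacing $\theta''$ by $0$ changes the law of the data by a Kullback--Leibler divergence of at most
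\[
\frac{n\epsilon^4\|\theta''\|^2}{2\epsilon^2\tilde\sigma^2}\le d^{-6}\|\theta''\|^2\,.
\]
Thus $(\hat\theta,\theta'')$ is within $o(1)$ of an independent pair. Among balls of a given radius, the centered one has the largest Gaussian measure. Hence $p_0\le\mathbb P(\chi^2_{d'}\le d/4)+o(1)=o(1)$.

\paragraph{The singular case.} Under $\cG_k^1$, by transposition, the rows of $A$ are i.i.d.\ standard Gaussian vectors in a random hyperplane. In an orthonormal basis of this hyperplane, the first $k-1$ rows form a square Gaussian matrix $A_-$. Let $H_-$ be made of the first $k-1$ rows of $H$. Then $x_t$ has covariance $FF^T$, where
\[
F=\begin{pmatrix}I&0\\H_-&\eta A_-\end{pmatrix},
\]
and $\tilde y_t=\beta^Tx_t$ exactly, for some $\beta$ that depends on $(H,A)$.

Each column of $A_-^{-1}$ has a norm distributed as $1/|\cN(0,1)|$. So the event $\mathcal E$ that $\|A_-^{-1}\|\le d^2$, $\|H\|_F\le d/2$ and $\|A\|_F\le d$ has probability $1-o(1)$. On $\mathcal E$ we have $\|F\|\le d$, $\|F^{-1}\|\le d^3/\eta$ and $\|\beta\|\le d^4/\eta$. The covariance $\Sigma$ of $X_t$ then satisfies $\epsilon^4d^{-2}I\preccurlyeq\Sigma\preccurlyeq I$. We let $\mathcal D$ be its law given $\mathcal E$, and we choose $C$ such that $d^{-C}\le\epsilon^4d^{-2}$.

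The data satisfy Assumption~\ref{ass:iid} with $\theta^*=\theta_0+\epsilon(\beta,0)$. On $\mathcal E$ we have $\epsilon\|\beta\|\le1/d$, so the law of $\theta^*$ given $(H,A)$ is within $d^{-1/2}$ of $\cN(0,I/d)$. Hence $\Law(\Sigma,\theta^*)$ is within $o(1)$ of $\mathcal D\otimes\cN(0,I/d)$. Finally, the test accepts whenever $\|\hat\theta-\theta^*\|\le1/2$. In the setting of the theorem this event therefore has probability at most $p_1+o(1)$. By \eqref{eq:p1p0}, this is at most $1/10$ for $d$ large. \qed

\begin{proof}[Proof of Corollary~\ref{coro:risk}]
The first bound follows from Proposition~\ref{prop:kf}, because $\|\theta^*\|\le2$ with probability $1-o(1)$. The second one follows from Theorem~\ref{th:main} and $\Sigma\succcurlyeq d^{-C}I$.
\end{proof}

\section{Proofs of Section~\ref{sec:proj}}\label{app:proj}
\subsection{Proof of Lemma~\ref{lemma:layer}}
Set $N=\lfloor K/16\rfloor$. We take $C_0=2000$, so that $N\ge K/17$ and $k\le N/28$. The Fourier transform is $\hat\mu(\xi)=\int e^{i\xi^Ty}\mu(dy)$.

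\paragraph{Step 1: kernels on one column.} For a subspace $V\subset\R^k$, define the signed measures
\[
\mathsf R_V=\binom{2N}N^{-1}\sum_{l=-N}^N(-1)^l\binom{2N}{N+l}\gamma_{V,|l|\delta}\,,\qquad\mathsf S_V=\gamma_{V,0}-\mathsf R_V\,,
\]
where $\gamma_{V,0}$ is the unit mass at $0$. We have $\|\mathsf R_V\|_1\le2N+1\le K$. The term $l=0$ cancels in $\mathsf S_V$, so that $\mathsf S_V=\gamma_{V,\delta}*\mathsf S'_V$ with $\|\mathsf S_V'\|_1\le K$. We use the identity $\sum_l(-1)^l\binom{2N}{N+l}e^{ilu}=(2\sin(u/2))^{2N}$ and the bound $\E[g^{2N}]\le(2N)^N$ for $g\sim\cN(0,1)$. They give
\begin{equation}\label{eq:Rhat}
0\le\hat{\mathsf R}_V(\xi)\le\big(K\delta^2\|\Pi_{V^\perp}\xi\|^2\big)^N\,.
\end{equation}

For $\zeta\in\mathbb Z^k$, let $\mathsf F_\zeta$ be the modulated Fej\'er kernel, with density $e^{-i\zeta^Ty}\prod_l\frac{1-\cos y_l}{\pi y_l^2}$. Its transform is $\prod_l(1-|\xi_l-\zeta_l|)_+$, and these transforms sum to $1$. Therefore
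\begin{equation}\label{eq:split}
1=\hat{\mathsf S}_V+\sum_{\zeta\in\mathbb Z^k}\hat{\mathsf R}_V\hat{\mathsf F}_\zeta\,.
\end{equation}
With $\psi(u)=1/(1+u^2)$, the density of $|\mathsf F_\zeta|$ is at most $\prod_l\psi(y_l)$. We also have
\begin{equation}\label{eq:peetre}
\psi(u-v)\le2(1+v^2)\psi(u)\,,
\end{equation}
which implies $\psi\le4\,\psi*\cN(0,\delta^2)$ by Jensen's inequality. It follows that, for any subspace $V'\supset V$, both $|\mathsf S_V|$ and $|\mathsf R_V*\mathsf F_\zeta|$ are dominated by measures of the form $\gamma_{V',\delta}*\nu$. In the first case $\|\nu\|_1\le K$, and in the second case $\|\nu\|_1\le K(4\pi)^k$.

\paragraph{Step 2: expansion along the columns.} Start with $V=\{0\}$ and apply \eqref{eq:split} to columns $1,\ldots,m$ in turn. When a term $\hat{\mathsf R}_V\hat{\mathsf F}_\zeta$ is selected, we call the column a \emph{pivot} and replace $V$ by $V+\R\zeta$. We stop at the $(r+1)$-th pivot, if there is one.

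A \emph{path} $\rho$ is thus a list of $j\le r+1$ pivot positions with vectors $\zeta_1,\ldots,\zeta_j$. Its kernel $\mathsf K_\rho$ is the tensor product of the selected kernels, with unit masses at $0$ in the columns left after stopping. By construction $\sum_\rho\hat{\mathsf K}_\rho=1$. Let $\mathsf K'_\rho$ be the kernel obtained by replacing the non-pivot factors by unit masses. Then
\begin{equation}\label{eq:drop}
\|\mathsf K_\rho*\mu_Z\|_1\le K^m\|\mathsf K'_\rho*\mu_Z\|_1\,.
\end{equation}
For $\Xi\in\R^{k\times j}$ set $D(\Xi)=\det(I+\Xi^T\Xi)$, and let $D_\rho=D([\zeta_1,\ldots,\zeta_j])$. Note that $j\le k$. If the entries of $\Xi$ and $\Xi'$ differ by at most $1$, then $I+\Xi^T\Xi\preccurlyeq3k^2(I+\Xi'^T\Xi')$, and so
\begin{equation}\label{eq:compare}
D(\Xi)\le K^{2j}D(\Xi')\,.
\end{equation}

\paragraph{Step 3: counting the paths.} For $Q\succ0$ and $s\ge k$,
\[
\int_{\R^k}\det(Q+\xi\xi^T)^{-s}d\xi=(\det Q)^{-s+1/2}\int_{\R^k}(1+\|u\|^2)^{-s}du\le\pi^k(\det Q)^{-s+1/2}\,.
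\]
Integrating one column at a time gives $\int D(\Xi)^{-2k}d\Xi\le\pi^{kj}$. With \eqref{eq:compare}, we obtain
\begin{equation}\label{eq:count}
\sum_{\rho\text{ with $j$ pivots}}D_\rho^{-2k}\le m^jK^{4kj}\pi^{kj}\le K^{6kj}\,.
\end{equation}

\paragraph{Step 4: the mass of one path.} We claim that, for a path with $j\ge1$ pivots,
\begin{equation}\label{eq:path}
\E\|\mathsf K'_\rho*\mu_Z\|_1\le\big(K^{7j}\delta^{2j}/D_\rho\big)^{N/4}\,.
\end{equation}
Let $\Pi$ be the projection on the span of the non-pivot columns of $Z$. Let $Q\in\R^{K\times K'}$ be an orthonormal basis of the complement, so that $K'\ge K/2$. We condition on the non-pivot columns and on $\Pi Z$. Under $\gamma$, the matrices $G\Pi$ and $G'=GQ$ are independent. Hence $\mu$ is an average, over the Gaussian law of $G\Pi$, of measures $\mu'\le\gamma$ in the variable $G'$.

For fixed $G\Pi$, the non-pivot columns of $GZ$ are constant. The pivot columns equal $G'Z'$ plus a constant, where $Z'\in\R^{K'\times j}$ is a Gaussian matrix on which $\mu'$ does not depend. By the triangle inequality it is enough to bound $\E\int|\varphi|$, where $\varphi$ is the density of $\mathsf K'_\rho*\mu'_{Z'}$ on $\R^{k\times j}$. We bound $\E|\varphi(y)|$ in two ways.

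First, as $\mu'\le\gamma$,
\[
\E\big|\widehat{\mu'_{Z'}}(\Xi)\big|^2=\iint e^{-\|(G_1-G_2)^T\Xi\|_F^2/2}\,\mu'(dG_1)\mu'(dG_2)\le\det(I+2\Xi^T\Xi)^{-K'/2}\le D(\Xi)^{-4N}\,.
\]
The transform $\hat{\mathsf K}'_\rho$ is supported on the cube of side $2$ centered at $[\zeta_1,\ldots,\zeta_j]$. On this cube, \eqref{eq:compare} gives $\E|\widehat{\mu'_{Z'}}|\le(K^{2j}/D_\rho)^{2N}$. Let $h_i$ be the distance from $\zeta_i$ to the span of $\zeta_1,\ldots,\zeta_{i-1}$. The Gram--Schmidt process applied to the vectors $(\zeta_i,e_i)\in\R^{k+j}$ shows that $\prod_i(1+h_i^2)\le D_\rho$. By \eqref{eq:Rhat}, on the same cube,
\[
|\hat{\mathsf K}'_\rho|\le\prod_{i=1}^j\big(K\delta^2(2h_i^2+2k)\big)^N\le\big(K^{2j}\delta^{2j}D_\rho\big)^N\,.
\]
Fourier inversion yields, for every $y$,
\begin{equation}\label{eq:sup}
\E|\varphi(y)|\le\big(K^{6j}\delta^{2j}/D_\rho\big)^N\,.
\end{equation}

Second, we bound the kernels by their absolute values and $\mu'$ by $\gamma$. Then $\E|\varphi(y)|$ is at most $K^j$ times an average of terms $\E\prod_{l,i}\psi(y_{li}-Y_{li})$. Here $Y$ is $G'Z'$, with $G'\sim\gamma$, plus a matrix of centered Gaussian entries of variance at most $1$. For $p=2kj$, each $Y_{li}$ has an $L^p$ norm of at most $Kp+\sqrt p\le K^3/2$. By \eqref{eq:peetre} and H\"older's inequality,
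\begin{equation}\label{eq:env}
\E|\varphi(y)|\le K^{7kj}\prod_{l,i}\psi(y_{li})\,.
\end{equation}

We take the geometric mean of \eqref{eq:sup} and \eqref{eq:env} with weights $1/4$ and $3/4$, and we integrate over $y$ using $\int\psi^{3/4}\le6$. This gives $\E\int|\varphi|\le K^{7kj}(K^{6j}\delta^{2j}/D_\rho)^{N/4}$. As $7k\le N/4$, the claim \eqref{eq:path} follows.

\paragraph{Step 5: conclusion.} Call a path \emph{good} if $j\le r$ and $D_\rho\le\delta^{-2r}$, and \emph{bad} otherwise. A bad path has $j\ge1$ and $\delta^{2j}/D_\rho\le\delta^{2(r+1)}$. Since $N/8\ge2k$, it satisfies $(\delta^{2j}/D_\rho)^{N/4}\le\delta^{(r+1)N/4}D_\rho^{-2k}$. From \eqref{eq:count} and \eqref{eq:path},
\begin{equation}\label{eq:bad}
K^m\sum_{\rho\text{ bad}}\E\|\mathsf K'_\rho*\mu_Z\|_1\le2K^m\big(K^{7N/4+6k}\delta^{N/4}\big)^{r+1}\le K^{(r+1)(K/2-97N)}\le K^{-4(r+1)K}\,.
\end{equation}
By \eqref{eq:count}, the number of good paths is at most $\delta^{-4kr}\sum_{j\le r}K^{6kj}\le K^{1607kr}$. With \eqref{eq:drop}, the series $\sum_\rho\mathsf K_\rho*\mu_Z$ therefore converges in norm almost surely. Its sum is $\mu_Z$, because the Fourier transforms agree.

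By Step 1, a good path with final subspace $V$ satisfies $|\mathsf K_\rho|\le\gamma_{V,\delta}^{\otimes m}*\nu_\rho$, where $\|\nu_\rho\|_1\le K^m(4\pi)^{kr}$. We group the good paths by $V$ and set $e_Z=\sum_{\rho\text{ bad}}|\mathsf K_\rho*\mu_Z|$. This proves the first point.

For the second point, let $\mathsf S^{(t)}$ and $\mathsf R^{(t)}$ denote $\mathsf S_{\{0\}}$ and $\mathsf R_{\{0\}}$ acting on column $t$, so that $\mu_Z=\mathsf S^{(t)}*\mu_Z+\mathsf R^{(t)}*\mu_Z$. Translating $\gamma_{\{0\},\delta}$ by a vector $\Delta_t$ moves it by at most $\|\Delta_t\|/\delta$. Translating one column at a time, we get
\[
\|\tau_\Delta\mu_Z-\mu_Z\|_1\le\sum_{t=1}^m\Big(\frac K\delta\|\Delta_t\|\,\|\mu\|_1+2\|\mathsf R^{(t)}*\mu_Z\|_1\Big)\,.
\]
The measure $\mathsf R^{(t)}*\mu_Z$ is the sum of $\mathsf K'_\rho*\mu_Z$ over the paths whose only pivot is $t$. We conclude with \eqref{eq:bad} for $r=0$. \qed

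\subsection{Proof of Theorem~\ref{th:proj}}
We first treat a fixed measure $0\le\mu\le\gamma$. Let $\ell=\lceil2/a\rceil+1$, $K_i=\lfloor K/2^i\rfloor$ for $i\le\ell$, and $K_{\ell+1}=m$. Let $Z_i\in\R^{K_i\times K_{i+1}}$, $0\le i\le\ell$, be independent Gaussian matrices. Define
\[
r_0=\Big\lceil\frac\lambda{K\ln K}\Big\rceil\,,\qquad r_{i+1}=\Big\lfloor\frac{C_0kr_i}{K_{i+1}}\Big\rfloor\,,\qquad s_0=1\,,\qquad s_{i+1}=s_iK_i^{-400}\qquad(i<\ell)\,.
\]
For $C_a$ large we have $K_\ell\ge C_0k$, $m\le K_\ell/2$, $r_0\le2k/\ln K$ and $r_{i+1}\le r_iK^{-a/2}$. Hence $r_\ell=0$ and $\sum_ir_i\le2r_0<k$.

Let $\cV_0=\{\{0\}\}$. Let $\cV_{i+1}$ consist of the sums $V\oplus V'$, where $V\in\cV_i$ and $V'$ is one of the subspaces of $V^\perp$ given by Lemma~\ref{lemma:layer} for the parameters $(K_i,K_{i+1},r_i)$. The family $\cV=\cV_\ell$ does not depend on $\mu$. Its members have dimension at most $2r_0\le4\lambda/K$, and $\ln|\cV|\le2C_0kr_0\ln K\le4C_0\lambda k/K$.

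\paragraph{Iteration.} A \emph{cover} of level $i$ and weight $w$ is a measure $\int\tau_x\gamma_{V,s_i}^{\otimes K_i}\,\pi(dx,dV)$, where $\pi$ is a measure on $\R^{k\times K_i}\times\cV_i$ with $\|\pi\|_1\le w$. The measure $\mu^{(0)}=\mu$ lies below a cover of level $0$ and weight $w_0=1$.

Suppose that $\mu^{(i)}$ lies below a cover of level $i$ and weight $w_i$, and that $\|\mu^{(i)}\|_1\le\|\mu\|_1$. Let $\varphi\le1$ be its density with respect to the cover. Then $\mu^{(i)}$ is the $\pi$-integral of the pieces $\varphi\cdot\tau_x\gamma_{V,s_i}^{\otimes K_i}$. Up to translation and scaling by $s_i$, each piece is a measure below $\gamma$ on the matrices with columns in $V^\perp$. We apply the first point of Lemma~\ref{lemma:layer} to each piece and integrate. We obtain $(\mu^{(i)})_{Z_i}=\mu^{(i+1)}+e_i$, with non-negative terms, where
\[
\E\|e_i\|_1\le w_iK_i^{-4(r_i+1)K_i}
\]
and $\mu^{(i+1)}$ lies below a cover of level $i+1$ and weight
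\[
w_{i+1}=\|\mu\|_1K_i^{K_{i+1}+C_0kr_i}\le\|\mu\|_1K_i^{(r_{i+1}+2)K_{i+1}}\le\|\mu\|_1K_{i+1}^{3(r_{i+1}+1)K_{i+1}}\,.
\]
In particular $\E\|e_0\|_1\le e^{-\lambda}K^{-K}$, $\E\|e_i\|_1\le\|\mu\|_1K_i^{-K_i}$ for $1\le i<\ell$, and $w_\ell\le\|\mu\|_1K_\ell^{3K_\ell}$.

At level $\ell$ we apply the second point of Lemma~\ref{lemma:layer} to each piece, and we group the pieces by $V$. We add the images of the $e_i$ to an arbitrary group. With $\bar Z=Z_0\cdots Z_\ell$, this gives a decomposition $\mu_{\bar Z}=\sum_{V\in\cV}\bar\mu_V$ into non-negative measures such that, for all $\Delta$,
\begin{equation}\label{eq:final}
\sum_V\|\tau_{\Pi_{V^\perp}\Delta}\bar\mu_V-\bar\mu_V\|_1\le K^{402(\ell+1)}\|\Delta\|_F\|\mu\|_1+\bar e\,.
\end{equation}
Here $\bar e$ does not depend on $\Delta$, and $\E[\bar e]\le\frac12e^{-K}(\|\mu\|_1+e^{-\lambda})$ for $C_a$ large.

\paragraph{From the Gaussian product to a frame.} Write the polar decomposition $\bar Z=UR$. The law of $\bar Z$ is invariant under left rotations, so $U$ is a uniform frame. The matrix $R$ is invertible, with $\E\|R\|\le K^{\ell+1}$, and translating $GU$ by $\Delta$ amounts to translating $G\bar Z$ by $\Delta R$. We push the measures $\bar\mu_V$ forward by $R^{-1}$ and average them conditionally on $U$. By \eqref{eq:final}, we obtain $\mu_U=\sum_V\mu_{U,V}$ with
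\[
\E\sum_V\|\tau_{\Pi_{V^\perp}\Delta}\mu_{U,V}-\mu_{U,V}\|_1\le K^{403(\ell+1)}\|\Delta\|_F\|\mu\|_1+\tfrac12e^{-K}(\|\mu\|_1+e^{-\lambda})\,.
\]

Finally, write $\Law(G,T)=\mu^t(dG)\,\nu(dt)$ with $\mu^t\le\gamma$. Given $(T,U,GU)$, we draw $V$ with probabilities $(d\mu^T_{U,V}/d\mu^T_U)(GU)$. We integrate the last inequality against $\nu$, using $\int\|\mu^t\|_1\nu(dt)=1$ and $\|\nu\|_1\le e^\lambda$. The theorem follows. \qed

\section{Proofs of Section~\ref{sec:sim}}\label{app:sim}
\subsection{Proof of Proposition~\ref{prop:block}}
We use Theorem~\ref{th:proj} with $a=\alpha/4$ and $\lambda=2M$. Let $K''=\lfloor K'/(2C_a)\rfloor$. For $d$ large, the theorem applies with $(K',K''+k)$ and with $(K'',k)$ in place of $(K,m)$. We call $\cV$ and $\cV'$ the two resulting families, which satisfy the stated bounds. Set $s=d^{-C_a-6}$, and take $C_2$ large enough that $\|E\|_F\le s^2$.

\paragraph{Decomposition of $Z$.} Let $U\in\R^{K'\times K''}$ be a uniform frame independent of $(H,T,Z)$. Let $B=U^TZ$, and let $U_0R$ be the polar decomposition of $Z-UB$. Then
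\[
Z=UB+U_0R\,,
\]
where $[U,U_0]$ is a uniform frame, $B$ is a Gaussian matrix, and $R^2$ is a $k\times k$ Wishart matrix with $K'-K''$ degrees of freedom. These three objects are independent, and they are independent of $(H,T)$. Also $\E\|R^{-1}\|_F^2=k/(K'-K''-k-1)\le1$.

Set $Y=HU$, $Y_0=HU_0$ and $T'=(T,U,U_0)$. The value to simulate is
\[
S=f(T,Z,YB+Y_0R+E)\,.
\]
Given $(T',Y,Y_0)$, the matrix $H$ is independent of $S$, and its conditional law does not involve $E$. It is therefore enough to simulate $(T',Y,Y_0,S)$, and then to draw $H$ from this conditional law.

\paragraph{Left products.} Draw $V\in\cV$ by applying Theorem~\ref{th:proj} to $(H,T)$ and the frame $[U,U_0]$. Let $J^T\in\R^{K''\times k}$ be a new independent uniform frame, and set
\[
\Delta=\big[\,sJ,\ -(sJB+E)R^{-1}\,\big]\,.
\]
This matrix is a function of $(B,R,J)$, which is independent of $(T',V,Y,Y_0)$. Moreover $\E\|\Delta\|_F\le3sk$. We apply the theorem conditionally on $(B,R,J)$, and we replace $(Y,Y_0)$ by
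\[
\tilde Y=Y+s\Pi_{V^\perp}J\,,\qquad\tilde Y_0=Y_0-s\Pi_{V^\perp}(JB+E/s)R^{-1}\,.
\]
As $\tilde YB+\tilde Y_0R+E=YB+Y_0R+\Pi_VE$, this replacement turns $S$ into
\[
\tilde S=f(T,Z,YB+Y_0R+\Pi_VE)\,.
\]
Thus $\Law(T',Y,Y_0,S)$ is within $3skd^{C_a}+e^{-K'}$ of $\Law(T',\tilde Y,\tilde Y_0,\tilde S)$. The procedure can compute $\tilde Y$ and $\tilde S$ after reading $\Pi_VE$.

\paragraph{Right products.} It remains to simulate $JB+E/s$. We work conditionally on $V$, and we set $T''=(T',R,Y,Y_0,\tilde S)$. The Gaussian matrix $B$ is independent of $(T',R,Y,Y_0)$, and $\tilde S$ takes at most $2^M+1$ values. Hence $(B^T,T'')$ is $2M$-dominated. Its law depends on $E$ only through $\Pi_VE$, so it is known to the procedure. The frame $J^T$ is independent of this pair.

Draw $V'\in\cV'$ by Theorem~\ref{th:proj}. Jointly with $(T'',J,V')$, the laws of $JB+E\Pi_{V'^\perp}/s$ and of $JB$ are within $sd^{C_a}+e^{-K''}$. Adding $E\Pi_{V'}/s$ to both, we may replace $E$ by $E\Pi_{V'}$ in $\tilde Y_0$ at this cost.

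All the quantities are now computed from $\Pi_VE$ and $E\Pi_{V'}$. The total error is at most $4skd^{C_a}+2e^{-K''}$, which is less than $d^{-4}$ for $d$ large. \qed

\subsection{Proof of Theorem~\ref{th:sim}}
Take $C_1\ge12C_2+2$. Adding idle steps if needed, we cut the stream into $p\le6n/d$ blocks of $m=\lfloor K/2\rfloor$ observations. The procedure draws all the vectors $w_t$ itself. With probability at least $1-e^{-d}$, the matrix $W\in\R^{k\times m}$ that they form in each block satisfies $\|W\|_F\le d$. We fix such values.

We add an absorbing state $\dagger$ to the algorithm. For fixed $A$, block $j$ acts on the pair (mask, state) through a Markov kernel $\mathsf M_j^A$.

\paragraph{Simulating one kernel.} Let $(H,S)$ be $2M$-dominated. A block consists of a Gaussian matrix $\mathbf Z\in\R^{K\times m}$ and of $H\mathbf Z+\eta AW$. Choose an orthogonal matrix $O$ such that $WO=[W_0,0]$ with $W_0\in\R^{k\times k}$, and write $\mathbf ZO=[Z_0,Z_1]$. Let $\Pi$ be the projection on the range of $Z_1$. Let $Q$ be an orthonormal basis of the complement, whose dimension is $K'=K-m+k\ge d/5$. Set
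\[
T=(S,Z_1,H\Pi,\Pi Z_0)\,,\qquad H'=HQ\,,\qquad Z=Q^TZ_0\,,\qquad E=\eta AW_0\,.
\]
Under $\gamma$, the matrices $HQ$ and $H\Pi$ are independent, so $(H',T)$ is $2M$-dominated. The matrix $Z$ is Gaussian and independent of $(H',T)$. The mask is a function of $(H',T)$, and the next state is a function of $(T,Z,H'Z+E)$. Finally $\|E\|_F\le\eta d^2\le d^{-C_2}$.

Proposition~\ref{prop:block} therefore simulates $\Law(H,S)\,\mathsf M_j^A$ within $d^{-4}$. It uses at most $2C_2M/d$ products with $A$.

\paragraph{The procedure.} A \emph{history} $h$ is the list of the subspaces picked so far, together with the answers read. To each history we attach a law $\mu_h$ on pairs $(H,S)$. The empty history receives the law of $(H,S_0)$.

Let $\Gamma$ be the product of $\gamma$ and the counting measure on $\{0,1\}^M$. At the start of a block, we replace $\mu_h$ by $\min(\mu_h,e^M\Gamma)$ on $\{S\ne\dagger\}$. We give the remaining mass to $S=\dagger$, with $H\sim\gamma$. The resulting law is $2M$-dominated, because $e^M2^M+1\le e^{2M}$. We simulate the block from this law, which extends the history to some $h'$. We let $\mu_{h'}$ be the conditional law of the simulated pair given $h'$. The simulation depends on $A$ only through the answers, so $\mu_{h'}$ is a function of $h'$ alone.

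After the last block, the procedure draws $(H,S)\sim\mu_h$ and returns $S$. It has used at most $12C_2nM/d^2$ products.

\paragraph{Error analysis.} Fix $A$ with $\|A\|_F\le d$. A history is then determined by its subspaces. For $c_1=1/(12C_2)$, the number of possible histories after any block is at most
\[
\exp(pC_2Mk/d)\le\exp(6C_2c_1M)=e^{M/2}\,.
\]
Let $\pi_j(h)$ be the probability of $h$ after $j$ blocks. Let $\mathbb P_j$ be the true law of (mask, state) at that time. Its first marginal is $\gamma$, so $\mathbb P_j\le\Gamma$. From now on we restrict all measures to $\{S\ne\dagger\}$, and we define
\[
\mathbb Q_j=\sum_h\pi_j(h)\mu_h\,,\qquad\mathbb Q'_j=\sum_h\pi_j(h)\min(\mu_h,e^M\Gamma)\,,\qquad\varepsilon_j=\|(\mathbb Q_j-\mathbb P_j)_+\|_1\,.
\]
We have $\|\mathbb Q_{j+1}-\mathbb Q'_j\mathsf M_{j+1}^A\|_1\le d^{-4}$ and $\mathbb Q_j'\le\mathbb Q_j$. Hence $\varepsilon_{j+1}\le\varepsilon_j+d^{-4}$, and $\varepsilon_j\le jd^{-4}$.

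We now bound the mass lost by truncation. The histories with $\pi_j(h)<e^{-M}$ have total probability at most $e^{-M/2}$. Summing over the other histories,
\[
\sum_h\pi_j(h)\,(\mu_h-e^M\Gamma)_+\le\sum_h(\pi_j(h)\mu_h-\Gamma)_+\le(\mathbb Q_j-\Gamma)_+\le(\mathbb Q_j-\mathbb P_j)_+\,.
\]
Therefore $\|\mathbb Q_j-\mathbb Q'_j\|_1\le e^{-M/2}+\varepsilon_j$. The procedure returns $\dagger$ with probability
\[
1-\|\mathbb Q_p\|_1\le p\,(e^{-M/2}+pd^{-4})\,.
\]
The law of its output is within $2\varepsilon_p+2(1-\|\mathbb Q_p\|_1)$ of the true law of the final state. As $p\le d$, this is $O(d^{-2})$. Adding the contribution of the excluded values of $(w_t)$, the total error is at most $1/d$ for $d$ large. \qed

\end{document}
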